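# Counting Linear Feedback Nash Equilibria in Scalar Discounted Linear Quadratic Games with an Unrestricted Number of Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many linear feedback Nash equilibria (FNE) a given scalar plant can support when any number $N$ of players may act on it. We consider discrete-time linear quadratic games with open-loop pole $a$, a common discount factor $\gamma$, and positive cost weights of mean $\sigma$. We prove that the largest possible number of FNE lies between $2^\nu/4$ and $C2^\nu$, where $C$ is an absolute constant and $\nu=1+(|a|-\sqrt{\sigma+1/\gamma})_+/\sqrt\sigma$. For large $\nu$, a game within a fixed factor of the bound has $N=\nu+O(1)$ players, and its weights deviate from $\sigma$ by $O(\sigma)$ in total. For fixed $\gamma$ and $\sigma$, we also determine the exponential rate at which the largest number of stable FNE grows with $|a|$.

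**Index Terms:** Linear quadratic games, feedback Nash equilibrium, equilibrium multiplicity

## I. Introduction

Infinite-horizon linear quadratic (LQ) games [1] can have many feedback Nash equilibria (FNE), even when the state is scalar. In continuous time, Engwerda bounded their number by $2^N-1$ for $N$ players [2]. He later examined how entry and asymmetry affect whether a game has no, one or several equilibria [3]. In discrete time, two-player games are treated algebraically in [4], and [5] gives a graphical parametrization for $N$ players, where $2^N-1$ FNE again occur.

Cavalagli, Bemporad and Zanon [6] add a discount factor, under which an FNE need not stabilize the plant. They compute the equilibria by running through $2^N$ sign assignments, and they give a threshold on $|a|$ beyond which a symmetric game has $2^N-1$ FNE. They also observe numerically that similar costs produce the most equilibria.

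The count $2^N-1$ is reached by fixing the players and making the plant more unstable. We ask the opposite question: *if the plant is fixed and players may keep joining, how many equilibria can there be?* To the best of our knowledge, this has not been studied. For the model of [6], with linear strategies and positive weights, we prove the following.

- The number of FNE is at most $C2^\nu$, where $\nu$ depends only on $a$, $\gamma$ and the mean weight (Theorem 3.5). This is sharp up to the absolute constant $C$ (Proposition 4.1).
- For large $\nu$, only nearly symmetric games with $\nu+O(1)$ players come within a fixed factor of the bound (Theorem 4.2). For each $N$ and mean weight, the symmetric game is extremal up to a factor polynomial in $N$ (Theorem 4.3). These are rigorous forms of the observation in [6].
- For fixed $\gamma$ and mean weight, the largest number of stable FNE grows at an explicit exponential rate in $|a|$. This rate is lower than that of all FNE exactly when the mean weight is below the stability threshold of [6] (Theorem 4.4).

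*Notation.* We write $[N]=\{1,\dots,N\}$, $x_+=\max(x,0)$ and $H(x)=-x\ln x-(1-x)\ln(1-x)$. The letters $C,c$ denote positive absolute constants, which may change from line to line.

## II. Problem Statement

As in [6], $N$ players act on the plant
$$x_{t+1}=ax_t+\sum_{i=1}^N u_{i,t},\qquad a\neq0,$$
and player $i$ minimizes $\sum_{t\ge0}\gamma^t r_i(\sigma_ix_t^2+u_{i,t}^2)$, where $r_i,\sigma_i>0$ and $\gamma\in(0,1]$. Strategies are linear, $u_{i,t}=-k_ix_t$, with the sign opposite to that of [6]. The closed-loop pole is $z=a-\sum_ik_i$. The cost of player $i$ is
$$V_i=r_ix_0^2\,\frac{\sigma_i+k_i^2}{1-\gamma z^2}\tag{1}$$
if $\gamma z^2<1$, and is otherwise infinite for $x_0\ne0$.

**Definition 2.1.** A vector $k$ is an *FNE* if each $k_i$ minimizes $V_i$ given the other gains. It is a *stable FNE* if also $|z|<1$. We denote their numbers by $M$ and $M_{\rm st}$.

The symmetry $(a,k)\mapsto(-a,-k)$ lets us take $a>0$ in all proofs. We label the players so that $\sigma_1=\max_i\sigma_i$, and define
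$$\sigma=\frac1N\sum_{i=1}^N\sigma_i,\qquad \nu=1+\frac{\big(|a|-\sqrt{\sigma+1/\gamma}\big)_+}{\sqrt\sigma}.\tag{2}$$
For symmetric games with $N\ge2$, the threshold of [6, Thm. 4.3] reads $N\le\nu$.

For $\xi\ge\xi_0:=\sqrt{\sigma_1}$ and $\epsilon\in\{-1,1\}^N$, let
$$z(\xi)=\sqrt{\xi^2+1/\gamma}-\xi,\qquad s_i(\xi)=\sqrt{\xi^2-\sigma_i},\qquad s(\xi)=\sqrt{\xi^2-\sigma},$$
$$w(\xi)=z(\xi)+N\xi-a,\qquad f_\epsilon(\xi)=w(\xi)+\sum_i\epsilon_is_i(\xi).$$
Note that $-1<z'<0$ and $\sum_is_i^2=Ns^2$. A *root* is a pair $(\epsilon,\xi)$ with $\xi\ge\xi_0$ and $f_\epsilon(\xi)=0$. The next proposition restates the parametrization of [5], [6].

**Proposition 2.2.** The FNE are exactly the vectors $k_i=\xi+\epsilon_is_i(\xi)$, where $(\epsilon,\xi)$ is a root. Such an FNE has pole $z(\xi)$, and it is stable if and only if $\xi>\xi_c:=(1-\gamma)/(2\gamma)$.

*Proof.* Each player can make its own cost finite, so every FNE has $\gamma z^2<1$. The first order condition for (1) is
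$$k_i(1-\gamma z^2)=\gamma z(\sigma_i+k_i^2).$$
It is also sufficient. Indeed, if $\lambda$ is the value of the fraction in (1) at a stationary point, then $\sigma_i+k_i^2-\lambda(1-\gamma z^2)$ is a convex quadratic in $k_i$ with a double zero, hence nonnegative.

Every $k_i$ has the sign of $z$, so $a>0$ forces $z>0$. With $\xi=(1-\gamma z^2)/(2\gamma z)$, that is $z=z(\xi)$, the condition becomes
$$k_i^2-2\xi k_i+\sigma_i=0.\tag{3}$$
The identity $a=z+\sum_ik_i$ is then $f_\epsilon(\xi)=0$. Finally, $z$ is decreasing and $z(\xi_c)=1$. ∎

We write $\widehat M$ for the number of roots and $\widehat M(I)$ for the number with $\xi\in I$. Thus $M\le\widehat M$.

## III. The General Setting

In this section we bound $\widehat M$ for arbitrary weights. The first two lemmas cover games with few players and games with very many.

**Lemma 3.1.** Each $f_\epsilon$ has at most $N+2$ zeros, and $\widehat M\le3\cdot2^N$.

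*Proof.* As a function of $x=\xi^2>\sigma_1$, the derivative of $f_\epsilon$ is the Laplace transform of
$$(4\pi t)^{-1/2}\Big(e^{-t/\gamma}+N-1+\sum_i\epsilon_ie^{\sigma_it}\Big).$$
A nonzero exponential sum with at most $N+2$ terms has at most $N+1$ real zeros. A Laplace transform has no more real zeros than its integrand has sign changes [7, Part V]. Rolle's theorem gives the first claim.

Now substitute $\xi=(1-\gamma z^2)/(2\gamma z)$. Then $zw$ and $(zs_i)^2$ are polynomials in $z$ of degrees at most $2$ and $4$. The product $\prod_\epsilon(zf_\epsilon)$ is even in each $s_i$, so it is a polynomial of degree at most $2^{N+1}$. It is nonzero by the first claim. Its factors are analytic for $\xi>\xi_0$, so at most $2^{N+1}$ roots have $\xi>\xi_0$. At most $2^N$ have $\xi=\xi_0$. ∎

**Lemma 3.2.** If $N\ge4(\nu-1)^2$, then $M=1$ and $\widehat M\le2$.

*Proof.* Take any FNE, and let $K=\sum_ik_i$ and $\mu=(\nu-1)\sqrt\sigma$. By (2),
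$$K-\xi=a-\sqrt{\xi^2+1/\gamma}\le\mu.$$
If $K\ge2\xi$, then $\xi\le\mu$ and $K\le2\mu$. Summing (3) then gives $N\sigma<2\xi K\le4\mu^2$, a contradiction. Hence $K<2\xi$.

For $i>1$, the inequality $k_i\ge\xi$ would give $k_1+k_i\ge2\xi-s_1+s_i\ge2\xi$. Therefore $k_i=\xi-s_i$ and $s_i>0$ for all $i>1$. So the FNE correspond to the zeros $t=k_1>0$ of
$$\varphi(t)=z(\xi)+t+\sum_{i>1}\big(\xi-s_i(\xi)\big)-a,\qquad \xi=\tfrac12(t+\sigma_1/t).$$
At any zero,
$$\varphi'(t)=1-\frac{t-\xi}{t}\Big(|z'|+\sum_{i>1}\frac{k_i}{s_i}\Big).$$
This is positive if $t\le\xi$. If $t>\xi$, then $t-\xi=s_1\le s_i$, so $\varphi'\ge1-(K-\xi)/t>0$. Since $\varphi(0^+)=-a$ and $\varphi(\infty)=\infty$, there is exactly one zero. It determines every sign except possibly $\epsilon_1$. ∎

Between these two regimes, $\sum_i\epsilon_is_i$ must be unusually negative to cancel $w$. At a single $\xi$, counting such $\epsilon$ is a standard tail estimate. The difficulty is that each $\epsilon$ has its own values of $\xi$, possibly several.

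We use the standard inequalities
$$\binom Nq\ge\frac{e^{NH(q/N)}}{N+1},\qquad H\Big(\frac{1-\theta}2\Big)\le\ln2-\frac{\theta^2}2.\tag{4}$$
Subadditivity of $H$ also gives
$$e^{NH(p'/N)}\le eN\,e^{NH(p/N)}\qquad\text{for }0\le p\le p'\le\min(p+1,N).\tag{5}$$

**Lemma 3.3.** Let $I\subseteq[\xi_0,\infty)$ be a half-line and let $p\in[0,N/2]$ be real. If $p<N/2$, assume that $w\ge(N-2p)s$ on $I$. Then
$$\widehat M(I)\le9N^3e^{NH(p/N)}.$$

*Proof.* Let $p'=p+\frac12$. If $p'\ge N/2$, use Lemma 3.1 and (5). So assume $p'<N/2$.

Every root in $I$ has $s>0$. Indeed, $s$ can vanish only at $\xi_0$ and only when all weights are equal. In that case $s$ has infinite slope at $\xi_0$, so if $\xi_0\in I$ the hypothesis forces $f_\epsilon(\xi_0)=w(\xi_0)>0$.

Consider the curve $b(\xi)=(s_i/s)_{i\in[N]}$. It satisfies $\sum_ib_i^2=N$, and every root in $I$ satisfies $-\langle\epsilon,b(\xi)\rangle\ge N-2p$. Each coordinate $b_i=\sqrt{1+(\sigma-\sigma_i)/s^2}$ tends monotonically to $1$, so the curve has $\ell^1$-length at most $2N$.

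Choose $N$ points on the curve such that every point of it is within $\ell^1$-distance $1$ of one of them. Each root in $I$ satisfies $-\langle\epsilon,b\rangle\ge N-2p'$ at one of these points $b$. The function $y\mapsto\ln\cosh\sqrt y$ is concave, so for fixed $b$ the number of such $\epsilon$ is at most
$$\inf_{t\ge0}e^{-t(N-2p')}\prod_i2\cosh(tb_i)\le\inf_{t\ge0}e^{-t(N-2p')}(2\cosh t)^N=e^{NH(p'/N)}.$$
By Lemma 3.1 and (5), $\widehat M(I)\le(N+2)N\cdot eN\,e^{NH(p/N)}$, which implies the claim. ∎

The factor $N^3$ is too costly when $N$ is close to $\nu$. The next proposition removes it and is the main technical step.

**Proposition 3.4.** If $\tau\ge0$ and $w\ge\tau\sqrt N\,s$ on $[\xi_0,\infty)$, then
$$\widehat M\le C\,2^Ne^{-2\tau^2/5}.$$

*Proof.* See Appendix A. ∎

**Theorem 3.5.** There is an absolute constant $C$ such that, for all $N$, $a\ne0$, $\gamma\in(0,1]$ and positive weights,
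$$M\le\widehat M\le C\,2^\nu.$$

*Proof.* By Lemma 3.2 we may assume $N<4\nu^2$. By Lemma 3.1 we may then assume that $\nu$ exceeds any given absolute constant. By (2),
$$w(\xi)\ge(N-1)\xi-(\nu-1)\sqrt\sigma.\tag{6}$$
For $N>\nu$, let $T=\sqrt{(N-1)^2-(\nu-1)^2}$. The Cauchy–Schwarz inequality gives $(\nu-1)\sqrt\sigma+Ts\le(N-1)\xi$, so $w\ge Ts$. We distinguish three cases.

*(i) $N\le\nu$.* Lemma 3.1 gives $\widehat M\le3\cdot2^\nu\,2^{-(\nu-N)}$.

*(ii) $\nu<N\le1.1\nu$.* Here $T^2=(N-\nu)(N+\nu-2)\ge1.8N(N-\nu)$. Proposition 3.4 with $\tau=T/\sqrt N$ gives
$$\widehat M\le C\,2^\nu e^{(\ln2-0.72)(N-\nu)}\le C\,2^\nu e^{-(N-\nu)/40}.$$

*(iii) $1.1\nu<N<4\nu^2$.* Let $p=(N-T)/2$, so that $4p(N-p)=N^2-T^2\le\nu^2+2N$. Topsøe's inequality [8] states that $H(x)\le(\ln2)\,(4x(1-x))^{1/\ln4}$ on $[0,1]$. Since $1/\ln4>2/3$,
$$\frac{NH(p/N)}{\ln2}\le\Big(\frac{(\nu^2+2N)^2}{N}\Big)^{1/3}\le\Big(\frac{\nu^3}{1.1}+20\nu^2\Big)^{1/3}\le0.98\,\nu.$$
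Lemma 3.3 gives $\widehat M\le C\nu^62^{0.98\nu}$. ∎

The theorem also shortens the search in [6, Algorithm 1]. Identify $\epsilon$ with $S=\{i:\epsilon_i=1\}$, and call $S$ feasible if $f_S$ has a zero. If $S$ is feasible and $\emptyset\ne S'\subset S$, then $f_{S'}\le f_S$ and $f_{S'}(\infty)=\infty$, so $S'$ is feasible too.

It therefore suffices to test the empty set and the singletons, and then to extend each feasible nonempty $S$ by one index larger than $\max S$. All FNE are obtained from the zeros of at most $CN2^\nu$ scalar equations.

## IV. The Symmetric Setting

We now show that games with equal weights attain the bound up to a constant, and we compare all other games with them. For $\xi\ge\sqrt\sigma$, let $k_\pm=\xi\pm s$. These are the hyperbolic pairs of [6], with $k_+k_-=\sigma$. Define
$$\Psi_p(\xi)=z(\xi)+pk_++(N-p)k_-=a+w-(N-2p)s.$$
When all weights equal $\sigma$, each solution $\xi>\sqrt\sigma$ of $\Psi_p=a$, with $p\in\{0,\dots,N\}$, yields $\binom Np$ distinct FNE.

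**Proposition 4.1.** Let all weights equal $\sigma$. If $N<\nu$, then $M=2^N-1$. If $N>\nu$, then
$$M=1+\sum_{1\le p<N/2}n_p\binom Np,$$
where $n_p$ is $2$, $1$ or $0$ according as $\min\Psi_p$ is below, equal to or above $|a|$.

Consequently, for given $a,\gamma,\sigma$, the maximum of $M$ over all $N$ and all positive weights of mean $\sigma$ lies in $[2^\nu/4,\ C2^\nu]$.

*Proof.* All $\Psi_p$ take the same value at $\sqrt\sigma$. It is below $a$ if $N<\nu$ and above $a$ if $N>\nu$. The function $\Psi_0$ decreases to $0$, and $\Psi_p\to\infty$ for $p\ge1$. Since $w$ is increasing and strictly convex while $s$ is increasing and concave, $\Psi_p$ is increasing for $p\ge N/2$ and strictly convex for $p<N/2$. Both counts follow.

If $\nu>1$, the choice $N=\lceil\nu\rceil-1$ gives $M\ge2^{N-1}\ge2^\nu/4$. If $\nu=1$, then $M=1$ by Lemma 3.2. The upper bound is Theorem 3.5. ∎

The count $2^N-1$ is obtained in [6, Thm. 4.3] under an assumption on the number of solutions, which convexity makes unnecessary here. The next theorem shows that all near-extremal games resemble this example.

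**Theorem 4.2.** For every $\eta>0$ there is a constant $C_\eta$ such that any game with $\nu\ge C_\eta$ and $M\ge\eta2^\nu$ satisfies
$$|N-\nu|\le C_\eta,\qquad \max_i\sigma_i\le\sigma\Big(1+\frac{C_\eta}N\Big),\qquad\sum_i|\sigma_i-\sigma|\le2C_\eta\sigma.$$

*Proof.* For large $\nu$, the hypothesis excludes $N\ge4\nu^2$ and case (iii) in the proof of Theorem 3.5. Cases (i) and (ii) then give $|N-\nu|\le J$, with $J$ depending only on $\eta$.

Let $y=\xi_0/\sqrt\sigma-1$, and suppose $(N-1)y>2J$. By (6), for $\xi\ge\xi_0$,
$$w\ge(N-1)(\xi-\sqrt\sigma)-J\sqrt\sigma\ge\frac N4(\xi-\sqrt\sigma)\ge\frac N4\sqrt{\frac y{y+2}}\;s.$$
Proposition 3.4 applies with $\tau^2=Ny/(16(y+2))$ and gives $\eta\le C2^Je^{-2\tau^2/5}$. So $\tau$ is bounded in terms of $\eta$.

Since $N$ is large, $Ny$ is bounded in terms of $\eta$ whether or not $(N-1)y>2J$. This proves the second inequality. The third follows from $\sum_i|\sigma_i-\sigma|=2\sum_i(\sigma_i-\sigma)_+$. ∎

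A comparison also holds for each fixed $N$. Let $M^{\rm sym}$ and $M_{\rm st}^{\rm sym}$ be the counts for the game in which every $\sigma_i$ is replaced by $\sigma$.

**Theorem 4.3.** Every game satisfies
$$M\le50N^5\max(1,M^{\rm sym}),\qquad M_{\rm st}\le50N^5\max(1,M_{\rm st}^{\rm sym}).$$

*Proof.* Take $I=[\xi_0,\infty)$ for the first claim and $I=[\xi_0,\infty)\cap(\xi_c,\infty)$ for the second. Let $q$ be the largest integer in $[1,N/2]$ such that $\Psi_q<a$ somewhere on $I$, and let $q=0$ if there is none. Lemma 3.3 applies with $p=\min(q+1,N/2)$. By (5) and (4),
$$\widehat M(I)\le9eN^4(N+1)\binom Nq\le50N^5\binom Nq.\tag{7}$$
If $q\ge1$, then $\Psi_q\to\infty$, so $\Psi_q=a$ at an interior point of $I$. This gives $\binom Nq$ FNE of the symmetric game, which are stable in the second case. ∎

It remains to count stable equilibria. For $\xi\ge\sqrt\sigma$, let $\beta(\xi)>0$ be the unique solution of
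$$e^{-\beta k_+(\xi)}+e^{-\beta k_-(\xi)}=1.\tag{8}$$
This is Shannon's equation for the capacity of a noiseless channel whose two symbols have durations $k_+$ and $k_-$ [9].

**Theorem 4.4.** Fix $\gamma$ and $\sigma$, and let $\xi_*=\max(\sqrt\sigma,\xi_c)$ and $\beta_*=\beta(\xi_*)$. As $|a|\to\infty$, the maximum of $M_{\rm st}$ over all $N$ and all positive weights of mean $\sigma$ is
$$\exp\big(\beta_*|a|+O(\ln|a|)\big).$$
Moreover, $\beta_*=\ln2/\sqrt\sigma$ if $\sigma\ge(1-\gamma)^2/(4\gamma^2)$, and $\beta_*<\ln2/\sqrt\sigma$ otherwise.

*Proof.* We first show that $\beta$ is strictly decreasing. Let $\alpha=e^{-\beta k_+}\in(0,\frac12]$. Then
$$\frac{\ln\alpha}{\ln(1-\alpha)}=\frac{k_+}{k_-},\qquad \beta^2\sigma=\ln\alpha\,\ln(1-\alpha).$$
By the first identity, $\alpha$ strictly decreases as $\xi$ grows. The derivative of $\ln\alpha\ln(1-\alpha)$ has the sign of $(1-\alpha)\ln(1-\alpha)-\alpha\ln\alpha$. This function is strictly concave on $(0,\frac12)$ and vanishes at both ends, so it is positive there. Hence $\beta$ strictly decreases from $\beta(\sqrt\sigma)=\ln2/\sqrt\sigma$, which proves the last assertion.

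For the upper bound, Lemma 3.2 lets us assume $N<4\nu^2$. Take $q$ as in the stable case of (7). If $q\ge1$, then $qk_++(N-q)k_-<a$ at some $\xi\ge\xi_*$. Raising (8) to the power $N$ and keeping one term gives
$$\binom Nq\le e^{\beta(\xi)(qk_++(N-q)k_-)}\le e^{\beta_*a}.$$
The bound $\binom Nq\le e^{\beta_*a}$ also holds for $q=0$. By (7), $M_{\rm st}\le C\nu^{10}e^{\beta_*a}$.

For the lower bound, evaluate $\alpha$ and $k_\pm$ at $\xi_*$. Let $\bar k=\alpha k_++(1-\alpha)k_-$, so that $H(\alpha)=\beta_*\bar k$. Take the symmetric game with $N=\lfloor(a-2)/\bar k\rfloor$, and let $q=\lfloor\alpha N\rfloor$, which is positive for large $a$. Then
$$\Psi_q(\xi_*)\le1+N\bar k<a,$$
so $\Psi_q=a$ at some $\xi>\xi_*$. This gives $\binom Nq$ stable FNE. By (4) and (5), $\binom Nq\ge\exp(\beta_*a-O(\ln a))$. ∎

The threshold $(1-\gamma)^2/(4\gamma^2)$ is the one in the sufficient stability condition of [6, Prop. 3.2]. When the mean weight is below it, the fraction of stable FNE in a near-extremal game is exponentially small in $|a|$.

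## V. Numerical Results

We first evaluate Proposition 4.1 for $a=20.3$, $\gamma=0.9$ and equal weights $\sigma=4$, so that $\nu\approx10.02$. For $1\le p<N/2$, the minimum of $pk_++(N-p)k_-$ is $4\sqrt{p(N-p)}$, and $0<z<0.27$. Hence $n_p=2$ if $p(N-p)\le25$, and $n_p=0$ otherwise. The exact counts are as follows.

| $N$ | 5 | 9 | 10 | 11 | 12 | 14 | 15 | 26 | $\ge27$ |
|---|---|---|---|---|---|---|---|---|---|
| $M$ | 31 | 511 | 1023 | 463 | 157 | 211 | 31 | 53 | 1 |

The count peaks at $N=\lfloor\nu\rfloor$ and then falls, not monotonically, to one.

To illustrate Theorem 4.4, take $\gamma=1/2$ and $\sigma=0.09$. Then $k_+(\xi_*)=0.9$ and $k_-(\xi_*)=0.1$. As $|a|$ grows, the largest number of FNE grows exponentially with base $2^{10/3}\approx10.08$. The largest number of stable FNE has base $e^{\beta_*}\approx6.9$.

## VI. Conclusions

In scalar discounted LQ games with positive weights, the plant, the discount factor and the mean weight limit the number of linear FNE, however many players there are. The maximum is $2^\nu$ up to absolute constant factors. For large $\nu$, only nearly symmetric games with about $\nu$ players approach it. For stable FNE we found the exponential rate, leaving a polynomial factor undetermined. We did not compute or optimize the constant $C$.

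## Appendix

### A. Proof of Proposition 3.4

We multiply the equations $f_\epsilon/w=0$ over all $\epsilon$, which removes the square roots, and count the zeros of the product. Weierstrass factors make the contribution of typical sign assignments negligible. Combining regularized products with Jensen-type formulas is a known way to count eigenvalues of non-selfadjoint operators; see, for example, [10].

**Step 1: Reductions.** By homogeneity we may take $\xi_0=1$, at the price of replacing $1/\gamma$ by an arbitrary $\kappa>0$. Lemmas 3.1 and 3.3 are unaffected. Take $\tau$ as large as the hypothesis allows. Since $w/s\to N$ as $\xi\to\infty$, we have $\tau\le\sqrt N$.

Lemma 3.1 settles the claim when $\tau\le2$ or $N$ is bounded. Lemma 3.3 and (4) give $\widehat M\le9N^32^Ne^{-\tau^2/2}$, which settles it when $\tau^2\ge30\ln N$. We therefore assume
$$4\le\tau^2\le30\ln N,$$
with $N$ larger than a suitable absolute constant.

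Let $L=w(1)$. Since $N-1\le w'\le N$, for $r\ge0$ we have
$$L+Nr\ge w(1+r)\ge\tau\sqrt{2Nr}.$$
Taking $Nr=\tau^2/2$ gives $L\ge2$. Also $w(\xi)\ge\min(L,N-1)\,\xi\ge\min(L,N-1)\,s$, so the maximality of $\tau$ gives $\min(L,N-1)\le\tau\sqrt N$. Thus
$$2\le L\le\sqrt{30N\ln N}.\tag{9}$$

At most $2^Ne^{-\tau^2/2}$ roots have $\xi=1$. This is Hoeffding's inequality if $s(1)>0$, and there are no such roots if $s(1)=0$.

For $\xi\ge3/2$ we have $w\ge(N-1)\xi/3\ge Ns/4$. By Lemma 3.3 and (4), the number of roots there is at most
$$9N^32^Ne^{-N/32}\le C2^Ne^{-2\tau^2/5}.$$
It remains to count the roots with $1<\xi<3/2$.

**Step 2: A complex domain.** Write $\xi=1+Lv/N$ with $v\in\mathbb C$, and let $R=0.9N/L$. By (9), $R$ is large and $R\le N$. With $\arg v\in(-\pi,\pi]$, define
$$B=\{1/40\le|v|\le40,\ |\arg v|\ge1/2\},\qquad \Omega=\{|v|<R\}\setminus B.$$
The domain $\Omega$ is connected and contains $[0,R)$. Since $39/41$ and $\cos(1/4)$ both exceed $0.95$, we have $|1+v|\ge0.95(1+|v|)$ on $\overline\Omega$.

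The function $w$ is holomorphic for $\operatorname{Re}\xi>0$. There,
$$|\xi^2+\kappa|=|\xi+i\sqrt\kappa|\,|\xi-i\sqrt\kappa|\ge|\xi|\operatorname{Re}\xi.$$
So $|z'|\le1+\sqrt{19}<6$ on $|\xi-1|\le0.9$, and $|w-L(1+v)|\le6L|v|/N$. Hence
$$|w|\ge0.9L(1+|v|)\quad\text{on }\overline\Omega.$$
Let $\tilde\xi=1+L|v|/N\le1.9$. Because $\sigma_i\le1$,
$$\sum_i|s_i(\xi)|^2\le\sum_i\big(|\xi^2-1|+1-\sigma_i\big)\le Ns(\tilde\xi)^2.$$
Also $L(1+|v|)\ge w(\tilde\xi)\ge\tau\sqrt N\,s(\tilde\xi)$. Therefore $\rho^2:=\sum_i|s_i|^2/|w|^2$ satisfies
$$\rho^2\le\frac1{0.81\tau^2}\ \text{ on }\overline\Omega,\qquad \rho^2\le\frac{1.9^2N}{(0.405N)^2}\le\frac{25}N\ \text{ for }\frac R2\le|v|\le R.\tag{10}$$

**Step 3: The regularized product.** Let
$$m=2\lfloor2\tau^2/5\rfloor,\qquad \Lambda=2^Ne^{-m/2}\le e\,2^Ne^{-2\tau^2/5},$$
so that $2\le m\le24\ln N$. It suffices to show that at most $C\Lambda$ roots remain.

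The Weierstrass factor $E(\zeta)=(1-\zeta)\exp\sum_{l=1}^{m-1}\zeta^l/l$ satisfies
$$\ln|E(\zeta)|\le m|\zeta|^m\ \text{ for all }\zeta,\qquad \ln|E(\zeta)|\ge-m|2\zeta|^m\ \text{ if }|1-\zeta|\ge\tfrac12.\tag{11}$$
For $|\zeta|\le1$, the first bound follows from $|1-E(\zeta)|\le|\zeta|^m$ [11, Lemma 15.8]. For $|\zeta|\le\frac12$, the second follows from $\ln E=-\sum_{l\ge m}\zeta^l/l$. In the remaining ranges, bound the $m$ terms of $\ln|E|$ separately.

Put
$$\zeta_\epsilon=-\frac1w\sum_i\epsilon_is_i,\qquad D(v)=\prod_{\epsilon}E(\zeta_\epsilon),$$
so that $f_\epsilon=w(1-\zeta_\epsilon)$. The product is entire and even in each variable $s_i/w$, so it is an entire function of the $s_i^2/w^2$. Thus $D$ is single-valued and holomorphic near $\overline\Omega$.

Near a real $\xi>1$, each factor is holomorphic by itself. The number of remaining roots is therefore at most the number of zeros of $D$ in $(0,5R/9)$, counted with multiplicity.

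Khintchine's inequality for the even exponent $m$, together with $(m-1)!!\le2(m/e)^{m/2}$, gives
$$\sum_\epsilon|\zeta_\epsilon|^m\le2^N(m-1)!!\,\rho^m\le2\Lambda(m\rho^2)^{m/2}.$$
Complex coefficients are allowed here, since replacing them by their moduli can only increase an even moment. By (10), $m\rho^2\le80/81$. So (11) gives
$$\ln|D|\le2m(80/81)^{m/2}\Lambda\le C\Lambda\quad\text{on }\overline\Omega.\tag{12}$$
For $R/2\le|v|\le R$, the second part of (10) gives the stronger estimate
$$m\sum_\epsilon|2\zeta_\epsilon|^m\le2m\Lambda\Big(\frac{100m}N\Big)^{m/2}\le\frac\Lambda{\ln N}.\tag{13}$$

Let $v_1=-5R/6$, which corresponds to $\xi=1/4$. At this point $w$ is real and $w\le L-\frac34(N-1)\le-N/2$. Each $s_i$ is either imaginary or real with $|s_i|\le1/4$. Hence $|\operatorname{Re}\zeta_\epsilon|\le1/2$ for every $\epsilon$. By (11) and (13),
$$\ln|D(v_1)|\ge-\frac\Lambda{\ln N},\qquad \ln|D|\le\frac\Lambda{\ln N}\ \text{ on }|v|=R.\tag{14}$$

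**Step 4: Counting zeros.** Let $g$ be the Green function of $\Omega$ with pole $v_1$, and let $\omega$ be harmonic measure from $v_1$. The Poisson–Jensen formula [12, Sec. 4.5] states that
$$\sum_{v\in\Omega:\,D(v)=0}g(v)=\int_{\partial\Omega}\ln|D|\,d\omega-\ln|D(v_1)|,$$
with zeros counted with multiplicity.

The function $\min\{1,\ln(R/|v|)/\ln(R/40)\}$ is superharmonic, nonnegative, and equal to $1$ on $B$. Evaluating it at $v_1$ gives $\omega(\partial B)\le C/\ln R$. By (12), (14) and $R\le N$,
$$\sum_{v\in\Omega:\,D(v)=0}g(v)\le\frac{C\Lambda}{\ln R}.\tag{15}$$

Finally, we bound $g$ from below. The annulus $R/2<|v|<R$ lies in $\Omega$ and contains $v_1$. By domain monotonicity and scale invariance, $g\ge c$ on $|v|=2R/3$. The minimum principle on $40<|v|<2R/3$ then gives
$$g(v)\ge c\,\frac{\ln(|v|/40)}{\ln(R/60)}.$$
In particular, $g\ge c/\ln R$ on $[80,2R/3]$. Harnack's inequality in the fixed connected domain $\{|v|<100\}\setminus B$ extends this bound, with a smaller $c$, to $[0,80]$.

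Each zero of $D$ in $(0,5R/9)$ thus contributes at least $c/\ln R$ to (15), and all other terms are nonnegative. So there are at most $C\Lambda$ such zeros. ∎
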